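# THE VECTOR-VALUED MAUREY-PISIER INEQUALITY BEYOND THE GAUSSIAN: CHARACTERISATION AND TENSORISATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and his colleagues used the Maurey-Pisier inequality to handle the unbounded loss of maximum likelihood estimation on Gaussian data, and asked which other distributions admit such an inequality. This note answers the question for the full form of the inequality, which concerns all vector-valued maps and all convex functions. A density satisfies it if and only if two independent samples can be joined by a random path that keeps the same distribution and whose velocity is conditionally dominated by a Gaussian. As a consequence, the inequality tensorises: a product of any number of factors loses at most a factor 36 in the constant. On the real line we compute the constant up to universal factors, and we find a density all of whose powers satisfy the inequality although it has no log-Sobolev inequality. For log-concave densities in dimension $d\ge2$, the constant agrees with the square root of the log-Sobolev constant up to a factor $O(\log d)$. We deduce generalisation bounds for maximum likelihood, including for data drawn from Gaussian mixtures with bounded parameters.

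## 1. Background

Let $X_1,\dots,X_m$ be independent samples from a density $p$ on $\mathbb R^d$, and let $\mathcal H$ be a class of densities. Maximum likelihood estimation over $\mathcal H$ generalises when the gap

$$\mathcal G=\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\log h(X_i)-\mathbb E_{X\sim p}[\log h(X)]\Big|$$

is small. Since $\log h$ is unbounded, bounded-difference inequalities do not apply. For Gaussian $p$, Theorem 6.1 of [Lee et al., 2021] controls the fluctuations of the one-sided gap through the gradients $\nabla\log h$ instead. It rests on the following inequality of Maurey and Pisier [Pisier, 1986]. If $X,X',G$ are independent standard Gaussian vectors, then

$$\mathbb E\,\Phi\big(f(X)-f(X')\big)\le\mathbb E\,\Phi\big(T\,Df(X)G\big)\tag{1.1}$$

with $T=\pi/2$, for all smooth $f:\mathbb R^d\to\mathbb R^n$ and all convex $\Phi$. Problem 5 of [Lee et al., 2021] asks which other distributions of $X$ admit inequalities of this type, and whether Gaussian mixtures do.

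The vector-valued form suits learning theory. By taking one coordinate of $f$ for each hypothesis, it bounds the size of $\mathcal G$ as well as its fluctuations. Its usual proof, however, uses the rotation $X\cos\theta+X'\sin\theta$, which is special to the Gaussian.

Write $M(p)$ for the best constant in (1.1) when $X,X'\sim p$ and $G$ remains Gaussian. We prove the following.

- **Characterisation** (Theorem 3.3). $M(p)$ is finite exactly when $p$ admits a suitable substitute for the rotation. The least speed of such a substitute equals $\sup_mM(p^{\otimes m})$.
- **Tensorisation** (Corollary 3.4). For arbitrary densities, $M(p_1\otimes\dots\otimes p_m)\le36\max_iM(p_i)$.
- **The line** (Theorem 4.1, Example 4.2). For $d=1$, an explicit expression gives $M(p)$ up to universal factors. It can be finite when the log-Sobolev inequality fails.
- **Log-concave densities** (Theorems 5.3 and 5.4). For $d\ge2$, the log-Sobolev constant determines $M(p)$ up to $O(\log d)$. When $\Phi$ is a norm, every isotropic log-concave density satisfies (1.1) with $T=O(\log d)$.

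Two routes beyond the Gaussian are well known. The log-Sobolev inequality gives the exponential and moment consequences of (1.1) for *scalar* $f$ [Aida and Stroock, 1994, Bobkov and Götze, 1999]; see [Ivanisvili and Russell, 2020, Barki et al., 2023] for refinements. The full inequality passes to Lipschitz images of Gaussian measures. These include strongly log-concave measures and Gaussian location mixtures with bounded means [Caffarelli, 2000, Mikulincer and Shenfeld, 2024]. Both routes stay within the log-Sobolev class, so neither reaches Example 4.2.

Tensorisation is familiar for scalar inequalities, including Cheeger's [Bobkov and Houdré, 1997]. For vector-valued ones it can fail. The natural analogue of (1.1) on $\{-1,1\}^m$ is trivial for $m=1$, yet its constant must grow at least like $\log m$ [Talagrand, 1993]. The dimension-free inequality of [Ivanisvili et al., 2020] has a different right-hand side. We know of no earlier characterisation or tensorisation theorem for (1.1).

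Some of our ideas have precedents. Duality between Poincaré-type inequalities and families of paths appears in [Linial et al., 1995] and [Fässler and Orponen, 2019]. Flows are turned into rapidly mixing dynamics in [Chen et al., 1999]. Random paths with a constant marginal are the generalised incompressible flows of [Brenier, 1989]. Other sources are credited where they are used.

## 2. Setup

Throughout, $p$ is a probability density on $\mathbb R^d$. Unless stated otherwise, $X,X'\sim p$, $G\sim\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,1)$ are independent. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letters $C,c$ denote positive universal constants. A *test map* is a bounded $C^1$ map with bounded derivative.

**Definition 2.1** (Maurey-Pisier Constant). $M(p)\in[0,\infty]$ is the infimum of the $T$ for which (1.1) holds for every $n$, every test map $f:\mathbb R^d\to\mathbb R^n$ and every convex $\Phi:\mathbb R^n\to\mathbb R$.

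**Definition 2.2** (Rotation). A *Lagrangian* is a Borel function $L:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ that is convex in its second argument. A *rotation of $p$ with speed $T$* is a random absolutely continuous path $(X_t)_{0\le t\le1}$ such that

1. $X_0$ and $X_1$ are independent with law $p$;
2. for almost every $t$, every Lagrangian satisfies $\mathbb E L(X_t,\dot X_t)\le\mathbb E L(X,TG)$.

We write $\tau(p)$ for the infimum of the possible speeds.

Condition 2 says that $X_t\sim p$ and that, given $X_t$, the velocity is below $TG$ in the convex order. For the standard Gaussian, $X\cos(\pi t/2)+X'\sin(\pi t/2)$ is a rotation with speed $\pi/2$.

**Remark 2.3.** We use two elementary facts repeatedly.

(a) If $B$ is a $d\times d$ matrix with $\|B\|\le\sigma$ and $\ell$ is convex, then $\mathbb E\ell(BG)\le\mathbb E\ell(\sigma G)$. Indeed, $\sigma G$ is distributed as $BG$ plus an independent centred Gaussian. In particular, both definitions are monotone in $T$.

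(b) Both random vectors in (1.1) are symmetric. So it suffices to treat even convex $\Phi$ with $\Phi(0)=0$, which we call *Young functions*. They are nonnegative, and for $a\ge1$ and all $y,y',b$,

$$a\Phi(y)\le\Phi(ay),\qquad\Phi\Big(\frac{y-y'}2\Big)\le\frac{\Phi(y-b)+\Phi(y'-b)}2.\tag{2.1}$$

**Lemma 2.4.** *If $p$ has a rotation with speed $T$, then (1.1) holds for all locally Lipschitz $f$ and all convex $\Phi\ge0$. If each of $p_1,\dots,p_m$ has a rotation with speed $T$, then so does their product.*

*Proof.* For almost every $t$, the vector $X_t$ has a density, so $f$ is almost surely differentiable at $X_t$. By Fubini's theorem and Jensen's inequality,

$$\Phi(f(X_1)-f(X_0))\le\int_0^1\Phi(Df(X_t)\dot X_t)\,dt$$

almost surely. Apply condition 2 to $L(x,v)=\Phi(Df(x)v)$.

For the product, run independent rotations in the factors. A Lagrangian on the product space is a Lagrangian in $(x_i,v_i)$ when the other variables are fixed. Hence condition 2 can be applied to one factor at a time. □

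## 3. Characterisation and Tensorisation using Random Paths

We recall Theorem 8 of [Strassen, 1965] and a form of Theorem C of [Smirnov, 1994].

**Lemma 3.1** (Strassen). *If integrable random vectors $A,B$ in $\mathbb R^n$ satisfy $\mathbb E\Phi(A)\le\mathbb E\Phi(B)$ for all convex $\Phi$, then they can be coupled so that $\mathbb E[B\mid A]=A$.*

**Lemma 3.2** (Smirnov). *Let $\rho$ be a finite measure on $\mathbb R^k$, let $b\in L^1(\rho;\mathbb R^k)$, and let $\alpha,\beta$ be mutually singular probability measures. Suppose that $\int\nabla\phi\cdot b\,d\rho=\int\phi\,d(\beta-\alpha)$ for all $\phi\in C_c^1(\mathbb R^k)$. Then there is a random curve of finite length with the following properties. Its initial and final points have laws $\alpha$ and $\beta$. Its expected arc-length measure is at most $\|b\|\rho$. Its unit tangent is $b/\|b\|$ at almost every point of the curve.*

Our main theorem says that every instance of the Maurey-Pisier inequality comes from a rotation.

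**Theorem 3.3.** *For every density $p$ on $\mathbb R^d$,*

$$M(p)\le\sup_{m\ge1}M(p^{\otimes m})=\tau(p)\le36\,M(p).$$

Together with Lemma 2.4, this gives the following.

**Corollary 3.4.** *For densities $p_1,\dots,p_m$ on Euclidean spaces of any dimensions,*

$$M(p_1\otimes\dots\otimes p_m)\le36\max_iM(p_i).$$

Lemma 2.4 already shows that $\sup_mM(p^{\otimes m})\le\tau(p)$. The rest of this section proves the two upper bounds on $\tau(p)$.

### 3.1. extracting paths from the inequality.

**Lemma 3.5.** *Let $T>M(p)$. There is a random absolutely continuous path $(\Gamma_t)_{0\le t\le\zeta}$, of random duration $\zeta$, such that $(\Gamma_0,\Gamma_\zeta)\sim p\otimes p$ and $\mathbb E[\zeta\mid\Gamma_0,\Gamma_\zeta]\le1$. Moreover, every Lagrangian satisfies*

$$\mathbb E\int_0^\zeta L(\Gamma_t,\dot\Gamma_t)\,dt\le\mathbb E L(X,TG).\tag{3.1}$$

*Proof.* Let $(\phi_k)$ be dense in $C_c^1(\mathbb R^d)$ for the norm $\sup|\phi|+\sup\|\nabla\phi\|$. Consider the couplings of a pair $(X,X')\sim p\otimes p$ with a pair $(Z,G)\sim p\otimes\mathcal N(0,I_d)$. Let $\mathcal C_n$ be the set of those for which

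$$\phi_k(X')-\phi_k(X)=T\,\mathbb E[\nabla\phi_k(Z)\cdot G\mid X,X']\qquad(k\le n).\tag{3.2}$$

To see that $\mathcal C_n$ is nonempty, put $f=(\phi_1,\dots,\phi_n)$. Couple $A=f(X')-f(X)$ and $B=T\,Df(Z)G$ by Lemma 3.1. Then sample $(X,X')$ given $A$ and $(Z,G)$ given $B$, conditionally independently.

The set of all couplings is weakly compact. Each $\mathcal C_n$ is closed, since (3.2) can be tested against bounded continuous functions of $(X,X')$, and the fixed law of $G$ gives uniform integrability. So one coupling belongs to every $\mathcal C_n$. By density, for almost every value of $(X,X')$ it satisfies (3.2) for all $\phi\in C_c^1(\mathbb R^d)$ at once.

Let $\rho$ be the law of $(X,X',Z)$, and put $b(X,X',Z)=T\,\mathbb E[G\mid X,X',Z]$. For $\phi\in C_c^1(\mathbb R^{3d})$, we obtain

$$\int\nabla_z\phi\cdot b\,d\rho=\mathbb E\phi(X,X',X')-\mathbb E\phi(X,X',X).$$

The laws of $(X,X',X)$ and $(X,X',X')$ are mutually singular, because $X\ne X'$ almost surely. Apply Lemma 3.2 in $\mathbb R^{3d}$ to the field $(0,0,b)$. Along the resulting curve, the first two components $(x,x')$ are constant, with law $p\otimes p$. The third component $\Gamma$ travels from $x$ to $x'$.

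Parametrise the curve by $dt=ds/\|b\|$, where $s$ is arc length. Then $\dot\Gamma_t=b(x,x',\Gamma_t)$. The bound on the arc-length measure gives

$$\mathbb E\int_0^\zeta a(x,x',\Gamma_t)\,dt\le\mathbb E\,a(X,X',Z)$$

for every Borel $a\ge0$. Functions $a$ of $(x,x')$ alone give the bound on $\zeta$. The choice $a(x,x',z)=L(z,b(x,x',z))$ and the conditional Jensen inequality give (3.1). □

### 3.2. making the paths stationary.

Inequality (3.1) controls only an average over time. To take products, we need control at each time, with no multiplicative loss. We obtain it by inserting waiting periods and then randomising both the phase and the speed.

*Proof that $\tau(p)\le36M(p)$.* Let $T>M(p)$ and take $\Gamma$ from Lemma 3.5.

*Step 1: trips of fixed duration.* Given the endpoints, condition on the event $\zeta\le2$, whose conditional probability is at least $1/2$. This preserves the law of the endpoints and at most doubles the left side of (3.1). Let the path rest at its final point until time 2. Resting adds at most $2\mathbb EL(X,0)\le2\mathbb EL(X,TG)$. Now run the path twice as fast.

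We call the result a *trip*. It is a path $\gamma$ on $[0,1]$ with endpoint law $p\otimes p$ and

$$\mathbb E\int_0^1L(\gamma_t,\dot\gamma_t)\,dt\le2\,\mathbb EL(X,2TG).\tag{3.3}$$

Taking $L$ independent of the velocity shows that the expected occupation measure of a trip has density $rp$, where $0\le r\le2$ and $\mathbb E r(X)=1$.

*Step 2: correcting the occupation measure.* Let $(Y_j)_{j\in\mathbb Z}$ be independent with law $p$. Join consecutive points by conditionally independent trips. Define a path $\Xi$ on $\mathbb R$ whose $k$-th *block*, on $[6k,6k+6]$, does the following:

1. wait at $Y_{2k}$ for time $4-2r(Y_{2k})$;
2. take the trip to $Y_{2k+1}$;
3. wait at $Y_{2k+1}$ for time $2r(Y_{2k})$;
4. take the trip to $Y_{2k+2}$.

The durations add up to 6. The length of the second wait is independent of its location and has mean 2. So the expected occupation density of a block is

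$$(4-2r)p+rp+2p+rp=6p.\tag{3.4}$$

The blocks are identically distributed, and two blocks are independent if their indices differ by at least 2.

*Step 3: random phase and speed.* Let $U$ be uniform on $[0,1]$ and $S$ uniform on $[-3,-2]\cup[2,3]$, independent of each other and of $\Xi$. Put

$$X_t=\Xi\big(6(U+St)\big).$$

Given $(U,S)$, the points $X_0$ and $X_1$ lie in independent blocks. Their phases within these blocks are $U$ and the fractional part of $U+S$. These phases are independent and uniform. By (3.4), $(X_0,X_1)\sim p\otimes p$.

Fix $t$. Given $S$, the phase of $X_t$ is uniform. Hence $(X_t,\dot X_t)$ has the law of $(\Xi(6U),6S\,\dot\Xi(6U))$. In particular $X_t\sim p$, and this joint law is unchanged when the velocity is reversed.

For a Lagrangian $L$, set

$$L_0(x,v)=\tfrac12\big(L(x,v)+L(x,-v)\big)-L(x,0).$$

This is a Young function of $v$, so it vanishes during the waits. Since $|6S|\le18$ and a block contains two trips, (3.3) gives

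$$\mathbb EL_0(X_t,\dot X_t)\le\frac16\,\mathbb E\int_0^6L_0(\Xi(u),18\,\dot\Xi(u))\,du\le\frac46\,\mathbb EL_0(X,36TG).$$

Adding $\mathbb EL(X_t,0)=\mathbb EL(X,0)$ proves condition 2 with speed $36T$. □

### 3.3. identifying the dimension-free constant.

Here the law of large numbers removes the losses of the previous construction. It plays a similar role in the characterisation of dimension-free concentration in [Gozlan, 2009].

*Proof that $\tau(p)\le\sup_mM(p^{\otimes m})$.* Let $T$ exceed the supremum, and fix $\epsilon>0$. Apply Lemma 3.5 to $p^{\otimes m}$. The event $\zeta\le1+\epsilon$ has probability at least $\eta=\epsilon/(1+\epsilon)$. Condition on it, and extend the path to $[0,1+\epsilon]$ by resting. Let $\gamma^m$ be one of its $m$ components, chosen uniformly at random.

For bounded Borel $a$ and independent copies $(X_i,X_i')$ of $(X,X')$,

$$\big|\mathbb Ea(\gamma^m_0,\gamma^m_{1+\epsilon})-\mathbb Ea(X,X')\big|\le\frac1\eta\,\mathbb E\Big|\frac1m\sum_ia(X_i,X_i')-\mathbb Ea(X,X')\Big|\longrightarrow0.$$

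So the endpoint law converges to $p\otimes p$.

Next let $L$ be a Lagrangian with $\bar L=\mathbb EL(X,TG)<\infty$. Then $(\frac1m\sum_iL(x_i,v_i)-\bar L)_+$ is a Lagrangian on the product space. Applying (3.1) to it, and accounting for the conditioning and the rest, we get

$$\int_0^{1+\epsilon}\big(\mathbb EL(\gamma^m_t,\dot\gamma^m_t)-\bar L\big)_+dt\le\frac{2+\epsilon}\eta\,\mathbb E\Big(\frac1m\sum_iL(X_i,TG_i)-\bar L\Big)_+\longrightarrow0.\tag{3.5}$$

The choice $L=\|v\|^2$ bounds the expected energies $\mathbb E\int\|\dot\gamma^m\|^2$. Thus a subsequence converges in law, in the uniform topology, to a path $\gamma$ of finite expected energy with endpoint law $p\otimes p$.

Take $L(x,v)=a(x)\ell(v)$, where $a\ge0$ is continuous with compact support and $\ell\ge0$ is convex and Lipschitz. For $\kappa>0$ and $s<t$, the functional

$$\int_s^tL(\gamma,\dot\gamma)+\kappa\int_0^{1+\epsilon}\|\dot\gamma\|^2$$

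is lower semicontinuous in the uniform topology. Indeed, along a uniformly convergent sequence of bounded energy, the derivatives converge weakly in $L^2$. Use (3.5) and then let $\kappa\to0$. This gives $\mathbb E\int_s^tL(\gamma,\dot\gamma)\le(t-s)\bar L$. Hence $\mathbb EL(\gamma_t,\dot\gamma_t)\le\bar L$ for almost every $t$.

Let $a$ range over a countable uniformly dense family. Let $\ell$ range over a countable family that contains $1$ and is dense for the norm $\sup_v|\ell(v)|/(1+\|v\|^2)$. For almost every $t$, it follows that $\gamma_t\sim p$ and that, for $p$-almost every $x$,

$$\mathbb E[\ell(\dot\gamma_t)\mid\gamma_t=x]\le\mathbb E\ell(TG)$$

for all convex Lipschitz $\ell\ge0$. Monotone approximation removes the Lipschitz condition, and integration over $x$ then covers every Lagrangian. Rescaling time gives a rotation with speed $(1+\epsilon)T$. This completes the proof of Theorem 3.3. □

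**Remark 3.6.** By Lemma 2.4 with $\Phi(y)=e^{ty}$, finiteness of $M(p)$ implies Gaussian concentration for all powers $p^{\otimes m}$ with one constant. By [Gozlan, 2009], it therefore implies Talagrand's quadratic transport inequality.

**Problem 1.** What is the best constant in Corollary 3.4?

## 4. Explicit Criterion on the Real Line

Let $d=1$. Let $F$ be the distribution function of $p$, translated so that $F(0)=1/2$. On the interval $\mathcal I=\{0<F<1\}$, put $\Lambda=-\log\min(F,1-F)$, and define

$$A(p)=\operatorname*{ess\,sup}_{x\in\mathcal I}\frac{e^{-\Lambda(x)}}{p(x)},\qquad B(p)=\sup_{x\in\mathcal I}\Big|\int_0^x\frac{dz}{\sqrt{1+\Lambda(x)-\Lambda(z)}}\Big|.$$

The first quantity is the reciprocal of the Cheeger constant. The second is, up to normalisation, the longest time that a frictionless particle with unit initial speed needs to slide down the potential $\Lambda$ to the median.

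**Theorem 4.1.** *For every density $p$ on $\mathbb R$,*

$$\tfrac14\big(A(p)+B(p)\big)\le M(p)\le8\big(A(p)+B(p)\big).$$

*The lower bound holds even if (1.1) is assumed only for scalar $f$.*

*Proof.* Write $v(x,z)=\sqrt{1+\Lambda(x)-\Lambda(z)}\ge1$ for $z$ between $0$ and $x$.

For the upper bound, let $K=A(p)+B(p)<\infty$, and let $\Phi$ be a Young function. For $x>0$ in $\mathcal I$, the measure $dz/(Kv(x,z))$ on $[0,x]$ has mass at most 1. Jensen's inequality gives

$$\Phi(f(x)-f(0))\le\int_0^x\Phi\big(Kv(x,z)f'(z)\big)\frac{dz}{Kv(x,z)},$$

and likewise for $x<0$.

The probability that $X$ lies beyond $z$, as seen from $0$, is $e^{-\Lambda(z)}\le Kp(z)$. On that event, $\Lambda(X)-\Lambda(z)$ has the standard exponential law. So, with $\xi$ an independent standard exponential variable,

$$\mathbb E\Phi(f(X)-f(0))\le\mathbb E\Phi\big(K\sqrt{1+\xi}\,f'(X)\big).$$

We have $\mathbb P(\sqrt{1+\xi}>u)=\min(1,e^{1-u^2})\le4\,\mathbb P(|g|>u)$. Indeed, $\mathbb P(|g|>1)>1/4$, and the Gaussian hazard rate is at most $2u$ for $u\ge1$. So the last expectation is at most $4\mathbb E\Phi(Kgf'(X))$. The two inequalities in (2.1) now give $M(p)\le8K$.

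For the lower bound, assume (1.1) with constant $T$ for scalar $f$. With $f$ nondecreasing and $\Phi(y)=|y|$, it implies

$$2\int F(1-F)f'\le T\int pf'.$$

Hence $A(p)\le T$.

Next fix $x>0$ in $\mathcal I$. Take $f'$ continuous and supported in $[0,x]$, with $0\le f'(z)\le1/v(x,z)$. Take $\Phi(y)=(y-2T)_+$. By considering the event $\{X>x,\ X'<0\}$, the left side of (1.1) is at least

$$\tfrac12e^{-\Lambda(x)}\big(f(x)-f(0)-2T\big).$$

Since $\mathbb E(g-k)_+\le e^{-k^2/2}$ for $k\ge0$, the right side is at most

$$T\int_0^xe^{-2v(x,z)^2}p(z)\,dz=Te^{-2-2\Lambda(x)}\int_0^x\frac{dF}{(1-F)^2}\le Te^{-2-\Lambda(x)}.$$

Thus $f(x)-f(0)\le3T$. Let $f'$ increase to $1/v(x,\cdot)$ on $(0,x)$, and argue symmetrically for $x<0$. This gives $B(p)\le3T$. □

So, for a density on the line, the scalar inequality in one variable implies the vector-valued inequality in any number of variables.

**Example 4.2.** *There is a density $p$ on $\mathbb R$ with $\sup_mM(p^{\otimes m})<\infty$ that satisfies no log-Sobolev inequality. In particular, it is not a Lipschitz image of a Gaussian measure.*

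*Proof.* Define $\Lambda$ on $[0,\infty)$ by $\Lambda(0)=\log2$ and, for integers $k\ge0$,

$$\Lambda'=1\ \text{ on }[2k,2k+1),\qquad\Lambda'=k+1\ \text{ on }[2k+1,2k+2).$$

Put $p(x)=\Lambda'(|x|)e^{-\Lambda(|x|)}$. Then $A(p)=1$.

If $0\le z\le x-8$, set $j=\lceil z/2\rceil$ and $k=\lfloor x/2\rfloor$. Then

$$\Lambda(x)-\Lambda(z)\ge\Lambda(2k)-\Lambda(2j)=\frac{(k-j)(k+j+3)}2\ge\frac{x^2-z^2}{16}.$$

So $B(p)\le8+2\pi$, and Theorems 4.1 and 3.3 apply.

Now let $u$ vanish up to $2k$, rise linearly to $1$ on $[2k,2k+1]$, and equal $1$ afterwards. Then $\mathbb E\,u'(X)^2\le e^{-\Lambda(2k)}$. By Jensen's inequality,

$$\operatorname{Ent}_p(u^2)\ge\mathbb E\,u(X)^2\cdot\log\frac1{\mathbb P(u(X)\ne0)}\ge\Lambda(2k)\,e^{-\Lambda(2k)-1}.$$

The ratio of entropy to energy is unbounded as $k\to\infty$. □

**Remark 4.3.** A measure with the quadratic transport inequality and no log-Sobolev inequality was first found in [Cattiaux and Guillin, 2006]. Example 4.2 shows that even the full dimension-free Maurey-Pisier inequality does not imply the log-Sobolev inequality.

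**Problem 2.** We have not characterised the weaker scalar inequality $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{K\|\nabla f\|^2}$. Which densities satisfy it on all their powers with one constant $K$?

## 5. Log-Concave Distributions using the Heat Flow

In this section $d\ge2$, and $p$ is log-concave with covariance matrix $\Sigma$. It is *isotropic* if it has mean zero and $\Sigma=I_d$. Let $\psi_d$ be the least constant such that

$$\mathbb E|u(X)-\operatorname{med}u(X)|\le\psi_d\,\mathbb E\|\nabla u(X)\|\tag{5.1}$$

for all isotropic log-concave $p$ on $\mathbb R^d$ and all Lipschitz $u$. This is the Kannan-Lovász-Simonovits constant. We state our bounds in terms of it, and use $c\le\psi_d\le C\sqrt{\log d}$ [Klartag, 2023] to make them explicit.

For $r>0$, let $p_r$ be the density of $Y_r=X+\sqrt r\,G$. Let $a_r(y)$ and $A_r(y)$ be the mean and covariance of $X$ given $Y_r=y$. We recall the following facts.

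**Lemma 5.1.**

1. *([Caffarelli, 2000]) The law of $X$ given $Y_r=y$ is the image of $\mathcal N(0,I_d)$ under a $\sqrt r$-Lipschitz map. In particular, $\|A_r(y)\|\le r$.*
2. *([Eldan, 2013]; Section 5 of [Klartag and Lehec, 2022], with time $1/r$) If $p$ is isotropic and $r\ge C\psi_d^2\log d$, then $\mathbb E\|A_r(Y_r)\|\le C$.*

Let $\lambda(p)$ be the least $\lambda$ such that $\operatorname{Ent}_p(u^2)\le2\lambda^2\,\mathbb E\|\nabla u(X)\|^2$ for all smooth $u$. It satisfies $\|\Sigma\|\le\lambda(p)^2$. Let $\varphi$ be the standard normal density, and define $I$ by $I(\mathbb P(g>z))=\varphi(z)$ and $I(0)=I(1)=0$.

**Lemma 5.2** ([Ledoux, 1994, Milman, 2010]). *For log-concave $p$, the following agree up to universal factors:*

- *$\lambda(p)$;*
- *the least $\sigma$ such that every Borel set $E$ has boundary measure $p^+(E)\ge I(p(E))/\sigma$;*
- *the least $\kappa$ such that $\mathbb Ee^{t(u(X)-\mathbb Eu(X))}\le e^{\kappa^2t^2/2}$ for all $t$ and all $1$-Lipschitz $u$.*

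**Theorem 5.3.** *Let $p$ be log-concave on $\mathbb R^d$, $d\ge2$. Let $q\ge1$, let $N$ be a seminorm on $\mathbb R^n$, and let $f:\mathbb R^d\to\mathbb R^n$ be $C^1$ with $f(X)\in L^q$. Then*

$$\big\|N(f(X)-\mathbb Ef(X))\big\|_q\le C\psi_d\sqrt{\|\Sigma\|(q+\log d)}\;\big\|N(Df(X)G)\big\|_q.$$

**Theorem 5.4.** *For log-concave $p$ on $\mathbb R^d$, $d\ge2$,*

$$c\,\lambda(p)\le M(p)\le C\Big(\lambda(p)+\psi_d\sqrt{\|\Sigma\|\log d}\Big)\le C'\lambda(p)\log d.$$

**Remark 5.5.** The factor $\sqrt{q+\log d}$ in Theorem 5.3 is necessary. Take independent two-sided exponential coordinates, $f(x)=x$ and the maximum norm. The two $L^q$ norms then have orders $q+\log d$ and $\sqrt{q+\log d}$.

For linear $f$ and $q=1$, the estimate is due to [Eldan and Lehec, 2014]. The closest nonlinear result is that of [Mikulincer and Shenfeld, 2024], who bound the moments of the derivative of a transport map. Through Hölder's inequality, such bounds can handle $q>1$ with a larger power of $\log d$. Theorem 5.4 needs the endpoint $q=1$, and for this we control the derivative along an entire rotation.

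The preprint [OpenAI, 2026] bounds $\lambda(p)$ by a universal multiple of the subgaussian parameter of the linear marginals. With that result, Theorem 5.4 determines $M(p)$ up to $O(\log d)$ from these marginals alone. Our proofs do not use it.

### 5.1. bounding the median.

**Lemma 5.6.** *Let $K=C\psi_d\sqrt{\|\Sigma\|\log d}$ with $C$ large enough. For every test map $f$ and seminorm $N$, there is $b\in\mathbb R^n$ such that*

$$\mathbb P\big(N(f(X)-b)\le K\Delta\big)>\tfrac12,\qquad\text{where }\Delta=\mathbb EN(Df(X)G).$$

*Proof.* By an affine change of variables and Remark 2.3(a), we may assume that $p$ is isotropic. Put $s=C_0\psi_d^2\log d$, with $C_0$ a large universal constant.

*Step 1: smoothing.* Let $\bar f(y)=\mathbb E[f(X)\mid Y_s=y]$. Fix $y$, and represent the conditional law as $\Theta(Z)$, with $Z$ standard Gaussian and $\Theta$ a $\sqrt s$-Lipschitz map. Differentiating the conditional density and using the Gaussian covariance identity gives

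$$D\bar f(y)w=\frac1s\operatorname{Cov}\big(f(X),\langle X,w\rangle\mid Y_s=y\big)=\frac1s\int_0^1\mathbb E\big[Df(\Theta(Z))\,D\Theta(Z)\,D\Theta(Z^{(u)})^{\mathsf T}w\big]du.$$

Here $Z^{(u)}$ is a standard Gaussian vector with correlation $u$ to $Z$. The product of the two derivatives of $\Theta$ has norm at most $s$. So Remark 2.3(a) gives, for $Y\sim p_s$ independent of $G$,

$$\mathbb EN(D\bar f(Y)G)\le\Delta.\tag{5.2}$$

The Gaussian case of Lemma 2.4, applied to $f\circ\Theta$, also gives

$$\mathbb EN(f(X)-\bar f(Y_s))\le\frac\pi2\sqrt s\,\Delta.\tag{5.3}$$

*Step 2: a transport map.* We use the heat-flow map of [Kim and Milman, 2012]. Fix $R>s$. The densities $p_r$ solve the continuity equation with velocity field

$$-\tfrac12\nabla\log p_r(y)=\frac{y-a_r(y)}{2r}.$$

The derivative of this field is $(I_d-A_r(y)/r)/(2r)$, which is bounded for $s\le r\le R$. Its flow $\Psi_r$ from time $R$ back to time $r$ therefore maps $p_R$ to $p_r$. Define

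$$J(y)=\int_s^R\frac{\|A_r(\Psi_r(y))\|}{2r^2}\,dr.$$

For $w\ne0$, we have

$$\frac d{dr}\log\|D\Psi_r(y)w\|\ge\frac1{2r}-\frac{\|A_r(\Psi_r(y))\|}{2r^2}.$$

Integrating this, and using Lemma 5.1(2), we get

$$\|D\Psi_r(y)\|\le\sqrt{r/R}\;e^{J(y)},\qquad\mathbb EJ(Y_R)\le C/s.\tag{5.4}$$

The key point is that $J$ also controls its own gradient. For unit vectors $u,w$, the derivative of $\langle A_r(y)u,u\rangle$ in direction $w$ is

$$\frac1r\,\mathbb E\big[\langle X-a_r(y),u\rangle^2\langle X-a_r(y),w\rangle\mid Y_r=y\big].$$

The conditional law is log-concave, so the second and third moments of its centred linear marginals are comparable. Hence this derivative has absolute value at most $C\|A_r(y)\|^{3/2}/r\le C\|A_r(y)\|/\sqrt r$. Combined with (5.4), this shows that $J$ is locally Lipschitz and

$$\|\nabla J\|\le CJe^J/\sqrt R\quad\text{almost everywhere.}\tag{5.5}$$

*Step 3: rotating the noise.* Let $Z,Z'$ be independent standard Gaussian vectors, independent of $X$. For $0\le\theta\le\pi/2$, put

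$$V_\theta=X+\sqrt R\,(Z\cos\theta+Z'\sin\theta).$$

Then $V_\theta\sim p_R$, and $\dot V_\theta\sim\mathcal N(0,RI_d)$ is independent of $V_\theta$. By (5.4) and (5.5),

$$\mathbb E\sup_\theta\min(J(V_\theta),1)\le\mathbb EJ(V_0)+\int_0^{\pi/2}\mathbb E\big[|\nabla J(V_\theta)\cdot\dot V_\theta|\,\mathbf 1_{J(V_\theta)<1}\big]d\theta\le\frac Cs.$$

For $C_0$ large, the event $\mathcal E=\{\sup_\theta J(V_\theta)<1\}$ thus has probability at least $3/4$.

Put $W_\theta=\Psi_s(V_\theta)\sim p_s$. Integrate the derivative of $\bar f(W_\theta)$ over $\theta$, and use $\mathbf 1_{\mathcal E}\le\mathbf 1_{J(V_\theta)<1}$. By (5.4), Remark 2.3(a) and (5.2),

$$\mathbb E\big[N(\bar f(W_{\pi/2})-\bar f(W_0))\,\mathbf 1_{\mathcal E}\big]\le\frac{\pi e}2\sqrt s\,\Delta.$$

As $R\to\infty$, the law of $(V_0,V_{\pi/2})/\sqrt R$ converges in total variation to that of $(Z,Z')$. So does the product of its marginals. Hence the law of $(W_0,W_{\pi/2})$ converges in total variation to $p_s\otimes p_s$. Markov's inequality gives, for independent $Y,Y'\sim p_s$,

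$$\mathbb P\big(N(\bar f(Y)-\bar f(Y'))>32\sqrt s\,\Delta\big)\le\frac14+\frac{\pi e}{64}.$$

Using (5.3) twice, we conclude that

$$\mathbb P\big(N(f(X)-f(X'))>96\sqrt s\,\Delta\big)\le\frac14+\frac{\pi e}{64}+\frac\pi{32}<\frac12.$$

Take $b=f(x')$ for a suitable value $x'$ of $X'$. □

### 5.2. from the median to moments.

*Proof of Theorem 5.3.* Again assume that $p$ is isotropic. First let $f$ be a test map, and put $u=N(f-b)$ with $b$ from Lemma 5.6. A median $\mu$ of $u(X)$ satisfies $\mu\le K\Delta$.

Apply (5.1) to $\operatorname{sign}(u-\mu)|u-\mu|^q$ and use Hölder's inequality. This gives

$$\|u(X)-\mu\|_q\le q\psi_d\,\big\|\,\|\nabla u(X)\|\,\big\|_q.$$

Almost everywhere, $\|\nabla u(x)\|\le\max_{\|w\|=1}N(Df(x)w)$. For a unit vector $w$, Remark 2.3(a) with $B=ww^{\mathsf T}$ gives

$$\mathbb E|g|^q\,N(Df(x)w)^q\le\mathbb EN(Df(x)G)^q.$$

Since $\|g\|_q\ge c\sqrt q$, we obtain

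$$\|u(X)\|_q\le(K+C\psi_d\sqrt q)\,\|N(Df(X)G)\|_q.$$

Replacing $b$ by $\mathbb Ef(X)$ costs a factor 2.

For general $f$, apply the result to $\chi(x/k)f(x)$, where $0\le\chi\le1$ is a smooth compactly supported cutoff equal to 1 near the origin. The extra term in the derivative is $O(1/k)$ in $L^q$, so we can let $k\to\infty$. □

### 5.3. from the median to all convex functions.

We need a one-dimensional estimate.

**Lemma 5.7.** *Let $\sigma>0$ and $t_1=t_0+5\sigma$. If $a:[t_0,t_1]\to[0,1/2]$ is $C^1$ and nonincreasing, then*

$$\int_{t_0}^{t_1}\mathbb E\big(a'(t)+I(a(t))\,g/\sigma\big)_+dt\ge c\,a(t_1).$$

*Proof.* Assume $a(t_1)>0$. Write $a(t)=\mathbb P(g>z(t))$, so that $z\ge0$ is nondecreasing, and put $z_1=z(t_1)$. The integrand equals $\sigma^{-1}\varphi(z)\,\mathbb E(g-\sigma z')_+$.

Let $k=\frac12\sqrt{z_1^2-z^2}$. The times at which $\sigma z'>k$ have measure at most $\pi\sigma$. This is trivial if $z_1=0$. Otherwise $\arcsin(z/z_1)$ grows at rate at least $1/(2\sigma)$ at almost all such times.

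The remaining times have measure at least $\sigma$. Since $\mathbb E(g-k)_+\ge ce^{-2k^2}$, the integrand there is at least $c\varphi(z_1)/\sigma$. Finally, $\varphi(z_1)\ge c\,a(t_1)$. □

*Proof of Theorem 5.4.* Inequality (1.1) with $\Phi(y)=e^{ty}$ bounds the third constant of Lemma 5.2 by $M(p)$. This proves the lower bound. The last inequality of the theorem follows from $\|\Sigma\|\le\lambda(p)^2$ and the bound on $\psi_d$.

For the middle inequality, assume $\lambda(p)<\infty$, and let $\sigma\le C\lambda(p)$ be the isoperimetric constant of Lemma 5.2. Let $f$ be a test map and $\Phi$ a Young function. By monotone approximation followed by mollification, we may assume that $\Phi$ is Lipschitz and $C^1$.

Fix $Q>\mathbb E\Phi(Df(X)G)$, and let $N$ be the seminorm with unit ball $\{\Phi\le Q\}$. Convexity gives $N\le1+\Phi/Q$, so $\mathbb EN(Df(X)G)\le2$. Take $b$ and $K$ from Lemma 5.6, and put

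$$t_0=2K,\qquad t_1=t_0+5\sigma,\qquad U(t,x)=t\,\Phi\Big(\frac{f(x)-b}t\Big).$$

The function $U$ is nonincreasing in $t$, and $\mathbb P(U(t_0,X)>t_0Q)\le1/2$. With $y=(f(x)-b)/t$, convexity also gives

$$\partial_tU+\nabla_xU\cdot v=\Phi(y)+\nabla\Phi(y)\cdot(Df(x)v-y)\le\Phi(Df(x)v).\tag{5.6}$$

We now slice $U$ into levels. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[\epsilon,\infty)$. For $r\ge t_0Q$ and $t_0\le t\le t_1$, put

$$w_r=\chi(U-r),\qquad\alpha_r(t)=\mathbb E\,w_r(t,X)\le\tfrac12.$$

Since $\int\chi'=1$, inequality (5.6) implies, for each $t$,

$$\int_{t_0Q}^\infty\mathbb E\big(\partial_tw_r+\nabla_xw_r\cdot G\big)_+dr\le Q.\tag{5.7}$$

For $0<u<1$, the set $\{w_r(t,\cdot)>u\}$ has probability between $\alpha_{r+\epsilon}(t)$ and $1/2$. The coarea inequality therefore gives $\mathbb E\|\nabla_xw_r\|\ge I(\alpha_{r+\epsilon})/\sigma$.

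Given $X$, the variable $\nabla_xw_r\cdot G$ is distributed as $\|\nabla_xw_r\|g$. Also, $\beta\mapsto\mathbb E(\alpha_r'+\beta g)_+$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. So Jensen's inequality in $X$ yields

$$\mathbb E\big(\partial_tw_r+\nabla_xw_r\cdot G\big)_+\ge\mathbb E\big(\alpha_r'+I(\alpha_r)g/\sigma\big)_+-\frac{I(\alpha_r)-I(\alpha_{r+\epsilon})}\sigma.$$

The integral of the last fraction over $r\ge t_0Q$ telescopes and is at most $\epsilon/\sigma$. Integrate (5.7) over $[t_0,t_1]$ and apply Lemma 5.7 for each $r$. We get

$$c\int_{t_0Q}^\infty\alpha_r(t_1)\,dr\le5\sigma Q+5\epsilon.$$

Letting $\epsilon\to0$ gives $\mathbb E(U(t_1,X)-t_0Q)_+\le C\sigma Q$. Hence $\mathbb E\Phi((f(X)-b)/t_1)\le C_1Q$ for a universal $C_1\ge1$. By (2.1),

$$\mathbb E\Phi\Big(\frac{f(X)-f(X')}{2C_1t_1}\Big)\le Q.$$

Let $Q$ decrease to $\mathbb E\Phi(Df(X)G)$ and rescale $f$. This proves $M(p)\le2C_1t_1\le C(K+\sigma)$. □

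**Problem 3.** Is $M(p)\le C\lambda(p)$ for all log-concave $p$?

## 6. Generalisation Bound using Score Functions

Let $\mathcal H$ be a countable class of positive $C^1$ densities with $\log h\in L^1(p)$. With independent standard Gaussian vectors $G_i$, define

$$\mathcal S=\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\langle\nabla\log h(X_i),G_i\rangle\Big|,\qquad\delta_{\mathcal H}(x)=\sup_{h\in\mathcal H}\|\nabla\log h(x)\|.$$

The quantity $\mathbb E\mathcal S$ is the Gaussian complexity of the score functions. It does not involve the normalising constants of the hypotheses.

**Theorem 6.1.** *Suppose that $M(p)<\infty$, and let $T>\tau(p)$; any $T>36M(p)$ will do.*

1. *For every convex nondecreasing $\ell:[0,\infty)\to[0,\infty)$, we have $\mathbb E\ell(\mathcal G)\le\mathbb E\ell(T\mathcal S)$.*
2. *If $\mathbb E\mathcal G<\infty$, then for all real $t$,*

$$\mathbb Ee^{t(\mathcal G-\mathbb E\mathcal G)}\le\Big(\mathbb E\exp\frac{T^2t^2\,\delta_{\mathcal H}(X)^2}{2m^2}\Big)^m.$$

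*If instead $p$ is any log-concave density and $dm\ge2$, then $\mathbb E\mathcal G\le C\sqrt{\|\Sigma\|}\,\log(dm)\,\mathbb E\mathcal S$.*

*Proof.* By monotone convergence and Fatou's lemma, we may assume that $\mathcal H$ is finite. By Lemma 2.4, $p^{\otimes m}$ has a rotation with speed $T$.

For 1, apply that lemma to $f=(\frac1m\sum_i\log h(x_i))_{h\in\mathcal H}$ and $\Phi(y)=\ell(\max_h|y_h|)$. Then use Jensen's inequality in the independent copy of the sample.

For 2, do the same with $f=\mathcal G$ and $\Phi(y)=e^{ty}$. As a function of the sample, $\mathcal G$ is locally Lipschitz, with $\|\nabla\mathcal G\|^2\le m^{-2}\sum_i\delta_{\mathcal H}(x_i)^2$ almost everywhere. Integrate out the Gaussian vector and use the independence of the $X_i$.

The last assertion is Theorem 5.3 for $p^{\otimes m}$, with $q=1$ and the map used for 1. □

**Remark 6.2.** The proof of part 2 also applies to the one-sided gap. For standard Gaussian $p$ we may take $T=\pi/2$, which recovers Theorem 6.1 of [Lee et al., 2021] with its constant $\pi^2/8$.

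## 7. Full Example - Gaussian Mixture Data + Gaussian Mixture Hypothesis

Thanks to Theorem 3.3, we only need to verify (1.1) for a single observation. At that level, multiplicative losses can be absorbed by (2.1).

### 7.1. mixtures and perturbations.

**Lemma 7.1.**

1. *Let $p=\int p_\theta\,\Pi(d\theta)$. If $M(p_\theta)\le T$ and $\int\min(p_\theta,p_{\theta'})\ge\omega>0$ for all $\theta,\theta'$, then $M(p)\le2T/\omega$.*
2. *If densities $p,\tilde p$ satisfy $\tilde p\le ap$ and $p\le b\tilde p$, then $M(\tilde p)\le a^2b\,M(p)$.*

*Proof.* Let $\Phi$ be a Young function and $T'>T$. Put $Q_\theta=\mathbb E_{X\sim p_\theta}\Phi(T'Df(X)G)$.

Take independent $X\sim p_\theta$, $X'\sim p_{\theta'}$ and $W$, where $W$ has density proportional to $\min(p_\theta,p_{\theta'})$. This density is at most $p_\theta/\omega$ and at most $p_{\theta'}/\omega$. Using $f(W)$ as the centre in (2.1), we get

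$$\mathbb E\Phi\Big(\frac{f(X)-f(X')}2\Big)\le\frac{Q_\theta+Q_{\theta'}}{2\omega}.$$

Average over independent $\theta,\theta'\sim\Pi$, and absorb $1/\omega$ by (2.1). This proves 1.

For 2, changing the measure costs $a^2$ on the left of (1.1) and $b$ on the right. Absorb both factors by (2.1). □

### 7.2. resulting bound.

Let $\mathcal H$ consist of all finite Gaussian mixtures on $\mathbb R^d$ whose means have norm at most $R$ and whose precision matrices have eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. This is the class of Section 8 of [Lee et al., 2021], with no limit on the number of components.

Put $\sigma=\lambda_{\min}^{-1/2}$. Let $\omega$ be the least overlap $\int\min(p_\theta,p_{\theta'})$ of two admissible components. It is positive by compactness. When $\lambda_{\min}=\lambda_{\max}$, it equals $\mathbb P(|g|>R/\sigma)$ and does not depend on $d$.

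**Theorem 7.2.** *Let $p$ be any mixture, finite or not, of admissible components, and let $T=36\pi\sigma/\omega$. Then $M(p^{\otimes m})\le T$ for every $m$. Moreover, for $|t|\le m/(2T\sigma\lambda_{\max})$, the gap of $\mathcal H$ satisfies*

$$\mathbb Ee^{t(\mathcal G-\mathbb E\mathcal G)}\le\exp\Big(\frac{T^2\lambda_{\max}^2(4R^2+2\sigma^2d)\,t^2}m\Big).$$

*Proof.* Each component has $M(p_\theta)\le\pi\sigma/2$, by the Gaussian case and Remark 2.3(a). Lemma 7.1 and Theorem 3.3 give $\tau(p)\le T$, which proves the first claim.

The functions $|\log h|$ have a common quadratic bound, so $\mathbb E\mathcal G<\infty$. By continuity in the parameters, $\mathcal G$ is a supremum over a countable subclass.

The score of a mixture is a convex combination of the scores of its components. Hence $\delta_{\mathcal H}(x)\le\lambda_{\max}(\|x\|+R)$. Also, $\|X\|$ is stochastically dominated by $R+\sigma\|G\|$. So $\delta_{\mathcal H}(X)^2$ is stochastically dominated by $2\lambda_{\max}^2(4R^2+\sigma^2\|G\|^2)$.

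Apply Theorem 6.1(2) with speeds decreasing to $T$, and use $\mathbb Ee^{u\|G\|^2}\le e^{2ud}$ for $0\le u\le1/4$. □
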